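\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\gf}{{\mathbb F}}

\title{How many packets must a relay read?\\ Low latency allcast on dense random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents holds a packet that all the others need. The agents broadcast once per round over a fixed directed Erd\H{o}s--R\'enyi graph with constant edge probability $p\in(0,1)$, and must finish in $T\geq3$ rounds, where $pT>1$. We ask how many received packets the average agent must read in order to form its broadcasts. The choice of what to read may not depend on packet contents, and headers and final decoding are not charged. Let $\lambda_1=\lceil\log_2\rceil,\ \lambda_2=\log^*,\ldots$ be the inverse Ackermann hierarchy. If the graph is known, the answer is $2\lambda_{T-1}(n)+O(1)$ with high probability, uniformly in $T$. If the graph is unknown, $T$ is fixed and the failure probability is at most $1/\log n$, the least expected number is asymptotic to $\frac{p}{-\log(1-p)}\log\lambda_{T-2}(n)$. The lower bounds allow nonlinear coding. The first upper bound uses only exclusive-or. The second uses identifiers, shared randomness and a binary extension field of size at least $n^3$.
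\end{abstract}

\section{Introduction}

In the allcast problem, every node of a network has a packet to deliver to every other node. Graham, Ganesh and Piechocki~\cite{ggp} studied it for broadcasts over a dense directed random graph $G(n,p)$. They showed that random relaying finishes in $O(\log n)$ rounds, while random linear network coding (RLNC) needs at most $\lceil1/p\rceil+2$.

In one respect the two algorithms cost the same. A relay handles one packet in each of about $\log n$ rounds, and an RLNC agent adds up about $\log n$ packets in each of a few rounds. Either way, an agent reads order $\log n$ packets on behalf of the others. We call this number, averaged over agents, the \emph{load}. Is a logarithmic load necessary, and how does the least load depend on the deadline?

We show that the logarithm can be avoided without adding a round, provided that at least three rounds are used. Let $\lambda_1(n)=\lceil\log_2n\rceil$, and let $\lambda_{d+1}(n)$ count the iterations of $\lambda_d$ needed to bring $n$ down to $1$. Put
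\[
\gamma=\frac{p}{-\log(1-p)}.
\]
For a deadline $T\geq3$ with $pT>1$ (the latter is necessary for allcast), the least loads are as follows.
\begin{center}
\begin{tabular}{c|c|c}
rounds & graph known & graph unknown\\ \hline
$3$ & $2\log^*n+O(1)$ & $(\gamma+o(1))\log\log n$\\
$4$ & $2\log^{**}n+O(1)$ & $(\gamma+o(1))\log\log^*n$\\
$T$ & $2\lambda_{T-1}(n)+O(1)$ & $(\gamma+o(1))\log\lambda_{T-2}(n)$
\end{tabular}
\end{center}
The middle column holds with high probability for all such $T$ at once, for packets that are bit strings of any length. The last column gives the expected load, for fixed $T$, of algorithms that fail with probability at most $1/\log n$. Its upper bound assumes that agents have identifiers, know $n$ and $p$, share randomness and code over a field of size $2^\kappa\geq n^3$. Headers and final decoding are free throughout.

For example, take $p=0.4$, the density used in most of the simulations in~\cite{ggp}. The least possible latency is three rounds, so the first row applies, with $\gamma\approx0.783$.

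After reviewing earlier work, we define the model in Section~\ref{sec:model} and prove both lower bounds in Section~\ref{sec:lower}. Sections~\ref{sec:known} and~\ref{sec:unknown} give matching algorithms for known and unknown graphs. Section~\ref{sec:concl} discusses limitations.

\subsection{Related Work}

Allcast on random networks has been studied for its throughput~\cite{swamy} and its latency~\cite{ggp}. We know of no earlier study of its load. The coded algorithm of~\cite{ggp} combines only first-round packets, and the analysis of recoding is left open there. Without recoding, a logarithmic load is unavoidable, much as it is for LT codes~\cite{luby}. A single encoder can remove the logarithm by cascading or precoding~\cite{tornado,raptor}. In allcast, however, each stage of a cascade costs a round, and each wire must be an edge of the graph.

The closest results concern encoding circuits of bounded depth. G\'al et al.~\cite{gal} showed that codes of constant rate and relative distance need $\Theta(n\lambda_k(n))$ wires at depth $2k$ or $2k+1$, for fixed $k\geq2$. Drucker and Li~\cite{dl} made the upper bound uniform in the depth. Li~\cite{li} deduced capacity-approaching encoders of linear size and depth $2\alpha(n)$, where $\alpha$ is the inverse Ackermann function. In these works two layers gain one level of the hierarchy, and sizes are determined up to constant factors. Here every round gains a level, and for a known graph the load is determined up to an additive constant. An unknown graph has no counterpart in the circuit problem, and leads to different growth rates.

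We borrow several ideas. Lemma~\ref{lem:ball} is a variant of the scale-selection arguments developed for superconcentrators and circuits~\cite{ddpw,pudlak,rs}. The recursion in Lemma~\ref{lem:protect}, which compresses at many scales and then protects the compressed symbols, follows the pattern of~\cite{ddpw,gal,dl}. Lemma~\ref{lem:bulk} is a first moment calculation like those in~\cite{bkw,ggp}. Compression with two nonzero entries per column was used over large fields in~\cite{ckl}. Section~\ref{sec:unknown} uses the random coefficient argument of Ho et al.~\cite{ho}, and a rule resembling counter-based suppression of rebroadcasts~\cite{storm}.

The function $\log^*n$ also occurs in the work of Grossman, Haeupler and Mohanty~\cite{ghm}. There it bounds the number of rounds, for one-bit broadcasts with fresh erasures in each round.

\section{System Model}\label{sec:model}

The agents form the set $V=\{1,\ldots,n\}$. We keep Assumptions A1 and A2 of~\cite{ggp}: a directed graph $G$ is drawn once, with each edge present independently with constant probability $p\in(0,1)$. We say that $w$ \emph{hears} $u$ if $(u,w)$ is an edge. Packets are letters of a finite alphabet of size at least two. In each round every agent broadcasts one letter, which is received and stored by all agents that hear it. An idle agent sends a constant.

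A $T$-round \emph{scheme} on $G$ specifies, for each agent $w$ and round $t$, which of the broadcasts received before round $t$ are \emph{read} by $w$ in that round. It also specifies the broadcast of $w$, as an arbitrary function of its own packet and everything it has read so far. The scheme is \emph{correct} if, for every agent, its own packet and the broadcasts it receives determine all $n$ packets. The \emph{load} is the total number of reads divided by $n$. A scheme may depend on $G$ in any way, but not on the packets.

A \emph{distributed algorithm} does not know $G$. Agents know $n$, $p$ and their own identifiers, and share a source of randomness. Each broadcast carries a header of any length. What an agent reads in a round, the function it applies and the header it sends are determined by the randomness and the headers it has already received. Each run thus produces a scheme. The run \emph{fails} unless every agent can recover all packets, whatever their values. In particular, it fails if the scheme is not correct.

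We write ``whp'' for probability tending to one, and call a probability \emph{negligible} if it is $n^{-\omega(1)}$. Logarithms are natural unless marked, and $n$ is large. Constants depend only on $p$, except that for distributed algorithms they may also depend on $T$. Whp some in-degree is less than $p(n-1)$, so counting received letters, as in~\cite[Proposition~1]{ggp}, shows that $pT>1$ is necessary. We put $T_0=\lfloor1/p\rfloor+1$.

Define $A_1(x)=2^x$, $A_{d+1}(0)=1$ and $A_{d+1}(x+1)=A_d(A_{d+1}(x))$ on the non-negative integers. Then $\lambda_d(y)=\min\{x:A_d(x)\geq y\}$. Let $\alpha(n)=\min\{d:\lambda_d(n)\leq3\}$. The functions $A_d$ are increasing, and
\begin{equation}\label{eq:ack}
A_{d+1}(x)\geq A_d(x)\geq2^x,\qquad A_d(kx)\geq A_d(x)^k,\qquad A_d(3)\geq2^{2^d}.
\end{equation}
The first statement is a simple induction. For $d\geq2$ we have $A_d(x+1)\geq2^{A_d(x)}\geq A_d(x)^2$, since $A_d(x)$ is a power of two. This gives $A_d(x+y)\geq A_d(x)A_d(y)$, and hence the second statement. Together with $A_{d+1}(3)=A_d(4)$, it gives the third.

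We say that $v$ \emph{misses} a set $F$ if $v\notin F$ and $v$ hears no member of $F$.

\begin{lemma}\label{lem:graph}
Fix in advance at most $n$ sets of agents, called teams, each of size at least $\sqrt n$. The following hold except with negligible probability.
\begin{enumerate}
\item[(a)] Every set $F$ with $(1-p)^{|F|}\geq n^{-1/2}$ is missed by at least $n(1-p)^{|F|}/2$ agents.
\item[(b)] Let $F_1,F_2,F_3$ be any sets of total size at most $\sqrt{\log n}$, with $F_1\cap F_2=\emptyset$. In every team, the fraction of members that hear all of $F_1$, hear none of $F_2$ and are heard by all of $F_3$ is $(1\pm n^{-1/10})p^{|F_1|+|F_3|}(1-p)^{|F_2|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Disregarding the agents in the named sets, each count is binomial with mean at least $n^{1/2-o(1)}$. Apply Chernoff's inequality and a union bound over $\exp(O(\log^2n))$ choices.
\end{proof}

\section{Lower bounds}\label{sec:lower}

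The two results of this section hold for every packet alphabet.

\begin{theorem}\label{thm:lowknown}
There is a constant $C$ such that, whp, for every $T\geq3$, every correct $T$-round scheme on $G$ has load at least $2\lambda_{T-1}(n)-C$.
\end{theorem}

\begin{theorem}\label{thm:lowunknown}
Fix $T\geq3$ and let $\Lambda=\lambda_{T-2}(n)$. Every $T$-round distributed algorithm that fails with probability at most $1/\log n$ has expected load at least $\gamma\log\Lambda-O(\log\log\Lambda)$.
\end{theorem}

The \emph{relay graph} $H$ of a scheme has an edge $(u,w)$ if $w$ reads some broadcast of $u$. Its number of edges, $\|H\|$, is at most $n$ times the load. We write $H-R$ for the graph obtained by deleting all edges incident with $R$. The \emph{$h$-ball} of a vertex is the set reachable from it by directed paths of length at most $h$.

We first show that, after a very small deletion, most balls in a sparse graph are small.

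\begin{lemma}\label{lem:ball}
Let $h\geq1$ and $m\geq16$ be integers, let $N>0$, and let $J$ be a directed graph with at most $mN$ edges. There are an integer $a\geq1$ and vertex sets $X,R$ with
\[
2^{ma}\leq A_h(m^3),\qquad |X|\leq N/m,\qquad |R|\leq N2^{-ma},
\]
such that every vertex outside $X$ has an $h$-ball of size at most $a$ in $J-R$.
\end{lemma}

\begin{proof}
For $h=1$, take $a=m^2$ and $R=\emptyset$, and let $X$ be the set of vertices of out-degree at least $m^2$.

Suppose the lemma holds for $h$. Put $\ell=2m^2$ and $m_1=m^4$. For $i=1,\ldots,\ell$, apply it with parameter $m_i$ to obtain $a_i,X_i,R_i$, and set $m_{i+1}=2^{m_ia_i}$. The sets $Y_i=X_i\setminus\bigcup_{j>i}X_j$ are disjoint, so for some $i$ at most $N/(2m)$ edges end in $Y_i$. For this $i$, put
\[
a=2m^2a_i,\qquad R=R_i\cup\bigcup_{j>i}X_j.
\]
Let $X$ consist of the vertices that have an edge into $Y_i$ or have out-degree at least $2m^2$. Then $|X|\leq N/m$.

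A vertex outside $X$ has fewer than $2m^2$ out-neighbours in $J-R$, and none is in $X_i$. Its $(h+1)$-ball in $J-R$ therefore has size at most $a$. Since $m_{i+1}\geq2^{m^4a_i}\geq3\cdot2^{ma}$, we also have $|R|\leq3N/m_{i+1}\leq N2^{-ma}$.

Finally, $m_1\leq2^m\leq A_{h+1}(m)$, and $m_{j+1}\leq A_h(m_j^3)\leq A_h(A_h(m_j))$. Hence $2^{ma}\leq m_{\ell+1}\leq A_{h+1}(m+2\ell)\leq A_{h+1}(m^3)$.
\end{proof}

Say that a set $Z$ of agents has \emph{depth} $d$ in a $T$-round scheme if no broadcast by a member of $Z$ is read in rounds $1,\ldots,T-d$. Every set has depth $T-1$.

In the next lemma and proposition, $G$ satisfies Lemma~\ref{lem:graph}(a), $H$ is the relay graph of a correct $T$-round scheme, and $Z$ is a set of $N$ agents of depth $d$. Put
\[
\mu_0=\max\{16,\ T+1,\ \lceil-4\log_2(1-p)\rceil\}.
\]
The lemma finds almost two edges per member of $Z$ at each scale.

\begin{lemma}\label{lem:step}
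Let $d\geq2$, let $\mu\geq\mu_0$ be an integer, and suppose that $\mu'=A_{d-1}(\mu^{12})\leq N$. If $|S|\leq N/\mu'$ and $\|H-S\|\leq\mu N$, then there is a set $S'$ with
\[
|S'|\leq N/\mu,\qquad \|H-S'\|\leq\|H-S\|-(2-4/\mu)N.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ball} to $H-S$ with $h=d-1$ and $m=\mu^4$, obtaining $a,X,R$. Put $\rho=2^{ma}$ and $R'=R\cup S$. Then $\rho\leq\mu'\leq n$ and $|R'|\leq2N/\rho$.

Let $U$ consist of the members of $Z$ which, in $H-R'$, have out-degree less than $\mu^2$ and at most one out-neighbour in $X$. Call that neighbour, if it exists, the \emph{hub}. We show that $U$ is small.

Split $U$ into groups of $T+1$ agents that have the same hub, or all have no hub, leaving over at most $T(|X|+1)$ agents. Let $g$ be the number of groups. The \emph{shadow} of a group consists of its members and the $(d-1)$-balls of their out-neighbours other than the hub, all taken in $H-R'$. A shadow $F$ has size at most $(T+1)\mu^2a\leq\mu^3a$, so $(1-p)^{|F|}\geq\rho^{-1/4}$. By Lemma~\ref{lem:graph}(a) and averaging, some agent $v$ misses the shadows of $g'\geq g\rho^{-1/4}/2$ groups. Let $Z'$ be the union of these groups, and let $\Gamma$ consist of their hubs together with $R'$.

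Suppose that $g'>T|R'|$. Then $|Z'|=(T+1)g'>T|\Gamma|$. By the pigeonhole principle, there are two distinct assignments of packets which agree outside $Z'$ and under which $\Gamma$ makes the same broadcasts in all $T$ rounds.

We claim that an agent whose broadcasts differ by round $T-d+j$ can be reached from $Z'$ in at most $j$ steps of $H-\Gamma$. For $j=0$ this holds because no broadcast from $Z'$ has yet been read. Thereafter, an agent outside $Z'$ can make a differing broadcast only after reading an earlier one, and neither agent involved lies in $\Gamma$. The claim follows by induction.

A path from $Z'$ in $H-\Gamma$ cannot begin with a step to a hub. Thus all agents with differing broadcasts lie in the shadows that $v$ misses. So $v$ cannot distinguish the two assignments, contradicting correctness.

Hence $g'\leq T|R'|$, and $g\leq4TN\rho^{-3/4}$. Using $\rho\geq2^{\mu^4}$ and $N\geq\mu^4$, we obtain
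\[
|U|\leq(T+1)g+T(|X|+1)\leq4\mu^2N\rho^{-3/4}+2N/\mu^3\leq N/\mu.
\]
At most $N/\mu$ agents have out-degree at least $\mu^2$ in $H-R'$. So at least $(1-2/\mu)N$ agents have two or more edges into $X$ in $H-S$. The set $S'=S\cup X$ has the required properties.
\end{proof}

\begin{prop}\label{prop:lower}
There are constants $c,C>0$, depending only on $p$, with the following property. If $d=1$, then $\|H\|\geq cN\log n$. If $d\geq2$ and $d\in\{T-1,T-2\}$, then $\|H\|\geq(2\lambda_d(N)-C)N$.
\end{prop}

\begin{proof}
If $d=1$, changing the packet of $u\in Z$ affects only the broadcasts of $u$ and its out-neighbours in $H$. No agent may miss this set, so it has size $\Omega(\log n)$ by Lemma~\ref{lem:graph}(a).

For $d\geq2$, put $\mu_{j+1}=A_{d-1}(\mu_j^{12})$. We claim that, if $\mu_j\leq N$ and $|S|\leq N/\mu_j$, then
\[
\|H-S\|\geq N\sum_{i<j}(2-4/\mu_i).
\]
This is trivial for $j=0$. The claim for $j+1$ is immediate if $\|H-S\|>\mu_jN$, since $\mu_j\geq2(j+1)$. Otherwise it follows from Lemma~\ref{lem:step} and the claim for $j$. Taking $S=\emptyset$ gives $\|H\|\geq(2j-1)N$ whenever $\mu_j\leq N$.

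Since $T+1\leq d+3\leq A_d(3)$, it follows from~(\ref{eq:ack}) that $\mu_0^{24}\leq A_d(j_0)$ for an integer $j_0$ depending only on $p$. Moreover,
\[
\mu_{j+1}^{24}\leq A_{d-1}(24\mu_j^{12})\leq A_{d-1}(\mu_j^{24}).
\]
Thus $\mu_j\leq A_d(j_0+j)$, and we may take $j=\lambda_d(N)-j_0-1$. If this number is negative, there is nothing to prove.
\end{proof}

\emph{Remark.} The argument for $d=1$ applies to any scheme that reads only first-round broadcasts, however many rounds it uses. The load of RLNC in~\cite{ggp} therefore has the optimal order within that class.

\begin{proof}[Proof of Theorem~\ref{thm:lowknown}]
Apply Proposition~\ref{prop:lower} with $Z=V$ and $d=T-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowunknown}]
Let $K$ be the expected load, and let $Z$ be the set of agents whose first broadcast is not read in round 2. Then $Z$ has depth $T-2$.

Condition on the shared randomness. What $w$ reads in round 2 is then a function of its in-neighbourhood, so different agents make independent choices. The probability $a_{uw}$ that $w$ reads from $u$ in this round is at most $p$. Since $1-a\geq(1-p)^{a/p}$ for $0\leq a\leq p$, the conditional probability that $u\in Z$ is at least $\exp(-\sum_wa_{uw}/\gamma)$. Averaging over $u$ and the randomness, Jensen's inequality gives
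\[
\E|Z|\geq ne^{-K/\gamma}.
\]

By~(\ref{eq:ack}), $\lambda_{T-2}(\sqrt n)\geq\Lambda/2$. Suppose that the run succeeds, that $G$ satisfies Lemma~\ref{lem:graph}(a), and that $|Z|\geq\sqrt n$. Then Proposition~\ref{prop:lower} shows that the load is at least $c'\Lambda|Z|/n$, for a constant $c'>0$. Consequently,
\[
K\geq c'\Lambda\bigl(e^{-K/\gamma}-2/\log n\bigr).
\]
As $\Lambda=O(\log n)$, this gives $e^{-K/\gamma}=O((K+1)/\Lambda)$. Hence either $K\geq\gamma\log\Lambda$, or taking logarithms yields the stated bound.
\end{proof}

\section{Layered coding on a known graph}\label{sec:known}

Fix $\epsilon>0$ with $p(1-6\epsilon)T_0>1$. Set aside $\lfloor6\epsilon n\rfloor$ agents as \emph{helpers}. The remaining agents supply nearly all the equations that a receiver needs, and the helpers supply the rest.

\medskip\noindent{\bf Algorithm Layered($k$)}
\begin{enumerate}
\item Every agent sends its own packet in round 1.
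\item In each of rounds $2,\ldots,T_0$, every agent other than a helper sends the sum of a random subset of the packets it heard in round 1. Each is included independently with probability $k/(pn)$.
\item From round 2, the helpers apply the clean-up code of Proposition~\ref{prop:clean} below to the $n$ packets.
\end{enumerate}

\begin{theorem}\label{thm:upknown}
Let packets be bit strings. There is a constant $C$ such that, whp, for every $T\geq3$ with $pT>1$, there is a correct $T$-round scheme on $G$ which uses only exclusive-or and has load at most $2\lambda_{T-1}(n)+C$.
\end{theorem}

We treat each bit position separately, so the packets form a vector $x\in\gf_2^n$. The uncertainty of a receiver is measured by the subspace on which all broadcasts it hears vanish.

\begin{lemma}\label{lem:bulk}
There is a constant $c_1>0$ such that the following holds for $1/c_1\leq k\leq\sqrt{\log n}$. Let $W_v$ be the subspace on which all broadcasts heard by $v$ in steps 1 and 2 vanish. Except with negligible probability, $\dim W_v\leq ne^{-c_1k}$ for all $v$, and these steps have load at most $2T_0k$.
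\end{lemma}

\begin{proof}
The load bound follows from Chernoff's inequality. The same inequality shows that, except with negligible probability, $v$ hears at least $r=\lceil n/T_0\rceil$ agents that are not helpers. Condition on the in-neighbourhood of $v$, and select $r$ such agents. Put $\tau=T_0-1$. Vectors in $W_v$ vanish at the selected agents, which leaves $2^{n-r}\leq2^{\tau r}$ candidates.

Fix a candidate of weight $j$ and a selected agent $w$. The $j$ nonzero coordinates contribute independent random vectors in $\gf_2^\tau$ to the $\tau$ sums sent by $w$. A character involving $i\geq1$ of the sums has mean $1-p+p(1-2k/(pn))^i\in[0,1-2k/n]$ on each contribution. By Fourier inversion, all $\tau$ sums vanish with probability at most
\[
f(j)=2^{-\tau}\bigl(1+(2^\tau-1)e^{-2kj/n}\bigr)\leq\exp\bigl(-\tfrac13\min\{kj/n,1\}\bigr).
\]
These events are independent over $w$, and $f(j)^r\leq e^{-kj/(3T_0)}+e^{-n/(3T_0)}$.

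Choose a constant $\delta>0$ such that at most $e^{n/(3T_0)}$ vectors have weight at most $\delta n$. Use the last bound for these vectors, and the definition of $f$ for the others. This gives
\[
\E|W_v|\leq\bigl(1+e^{-k/(3T_0)}\bigr)^n+1+\bigl(1+2^\tau e^{-2k\delta}\bigr)^r.
\]
If $c_1$ is small enough, the right-hand side is at most $2^{ne^{-c_1k}/2}$. Markov's inequality and a union bound over $v$ finish the proof.
\end{proof}

The next lemma shows that two reads per symbol suffice to compress any given subspace with little loss.

\begin{lemma}\label{lem:compress}
Let $W\subseteq\gf_2^m$ be a subspace of dimension at most $D$. Let $\Phi$ have $m$ independent columns. Column $u$ is the sum of $2r$ unit vectors, whose positions are drawn independently and uniformly from a set $Q_u$ of at least $6D$ rows. If $r=1$, then $\E|W\cap\ker\Phi|\leq2$. If $r=3$, then $\prob(W\cap\ker\Phi\neq\{0\})=O(D^{-2})$.
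\end{lemma}

\begin{proof}
Choose a set $I$ of $\dim W$ coordinates on which projection from $W$ is a bijection. Give the rows independent uniform signs, and let $\sigma_u$ be the mean sign over $Q_u$. If $x\in W$ has $j\geq1$ ones in $I$, then
\[
\prob(\Phi x=0)=\E\prod_{u:x_u=1}\sigma_u^{2r}\leq\max_u\E\sigma_u^{2rj}\leq\frac{(2rj-1)!!}{(6D)^{rj}}\leq\Bigl(\frac{rj}{6D}\Bigr)^{rj}.
\]
For the first inequality, drop the factors outside $I$ and apply H\"older's inequality. The second is the usual bound on even moments of a sum of signs.

There are at most $(eD/j)^j$ such vectors $x$. For $r=1$, the expected size is thus at most $\sum_{j\geq0}(e/6)^j\leq2$. For $r=3$, the expected number of nonzero vectors is at most
\[
\sum_{1\leq j\leq D}\Bigl(\frac{ej^2}{8D^2}\Bigr)^j\leq D^{-2}\sum_{j\geq1}j^2(e/8)^j.\qedhere
\]
\end{proof}

We now organise the helpers into disjoint teams. Their sizes will be at least $\sqrt n$ and will not depend on $G$, so we may fix them in advance. We condition on a graph satisfying Lemma~\ref{lem:graph}(b).

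A \emph{batch} is a list of symbols that have already been broadcast. An agent is \emph{eligible} for a symbol if it has heard it. (Section~\ref{sec:unknown} imposes a further condition for some symbols.) A team can process a batch in one round in either of two ways.
\begin{itemize}
\item In a \emph{relay layer}, each member rebroadcasts a uniformly chosen symbol of the batch from among those it has heard. This is one round of Algorithm R1 of~\cite{ggp}.
\item In a \emph{check layer of weight $2r$}, each symbol is assigned to $2r$ members, drawn independently and uniformly from those eligible for it. Each member broadcasts the sum of its assigned symbols, counted with multiplicity.
\end{itemize}
Different layers use independent randomness.

\begin{lemma}\label{lem:relay}
Let a batch of $M$ symbols be relayed by a team of at least $kM$ agents. Each symbol fails to reach a given $v$ with probability at most $e^{-p^2k/2}$. Except with probability $\exp(-n^{1/3})$, at most $Me^{-p^2k/2}+n^{2/3}$ symbols fail to reach $v$.
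\end{lemma}

\begin{proof}
At least $p^2kM/2$ members have heard the symbol and are heard by $v$. Each chooses it with probability at least $1/M$. For the second claim, note that each of the at most $n$ independent choices changes the count by at most one, and apply the bounded differences inequality.
\end{proof}

A \emph{code of depth $d$} for a batch is a collection of layers within the next $d$ rounds, each acting on the batch or on the output of an earlier check layer. Its \emph{size} is the number of agents plus the number of reads. Its \emph{kernel at $v$} is the space of values of the batch for which all broadcasts of the code heard by $v$ vanish. Here the symbols of the batch are treated as free variables.

\begin{lemma}\label{lem:protect}
There is a constant $B\geq1$ with the following property. Let $d\geq1$ and $2^dn^{2/3}\leq D\leq M/2$. Given enough helpers, a batch of $M$ symbols has a code of depth $d$ and size at most $BM\lambda_d(M/D)$ whose kernel at any given $v$ has dimension at most $D$, with failure probability at most $\exp(-n^{1/3})$ per layer.
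\end{lemma}

\begin{proof}
For $d=1$, use Lemma~\ref{lem:relay} with $k=\lceil2p^{-2}\log(2M/D)\rceil$. The size is at most $B_1M\lambda_1(M/D)$, for a constant $B_1$.

Let $d\geq2$, and assume the lemma for $d-1$. We build a code called a \emph{ladder}, in slightly more generality than is needed here. Suppose that at least a fraction $\pi$ of each team is eligible for each symbol of the batch. Take an integer $z_0\geq84/\pi$, and put
\[
z_{j+1}=A_{d-1}(z_j),\qquad D_j=\max\{D,M/z_j^2\}.
\]
There is one rung for each $j$ with $D_j>D$. It consists of a check layer of weight two with $M_j=\lceil6D_j/\pi\rceil$ members, followed by the code of depth $d-1$ for their outputs, with target dimension $D_{j+1}/2$. Since $z_j\geq A_d(j)$, there are at most $\lambda_d(M/D)$ rungs.

Let $\Phi$ be the matrix of the check layer of rung $j$, and let $W'$ be the kernel at $v$ of the code that follows it. The rung cuts a subspace $W$ down to $\{x\in W:\Phi x\in W'\}$, whose dimension is at most
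\[
\dim(W\cap\ker\Phi)+\dim W'.
\]
Suppose that $W$ is independent of $\Phi$ and has dimension at most $D_j$. By Lemma~\ref{lem:compress} and Markov's inequality, the first term exceeds $D_{j+1}/2$ with probability at most $2^{1-D/2}\leq\exp(-n^{1/3})$. Taking the rungs in order, the ladder cuts any given subspace of dimension at most $D_0$ down to dimension at most $D$, with the stated failure probability.

For its size, observe that $M_j\leq7M/(\pi z_j^2)$, and that
\[
\frac{M_j}{D_{j+1}/2}\leq\frac{14z_{j+1}^2}{\pi z_j^2}\leq z_{j+1}^2\leq A_{d-1}(2z_j).
\]
Each rung reads each symbol of the batch at most twice. Apart from these reads, the ladder has size at most
\begin{equation}\label{eq:ladder}
\sum_j(M_j+2BM_jz_j)\leq\sum_j\frac{21BM}{\pi z_j}\leq\frac{42BM}{\pi z_0}.
\end{equation}
So far we have not used the fact that the batch has length $M$.

Now take $\pi=p/2$ and $z_0=\lceil84/\pi\rceil$. Alongside the ladder, use the code of depth one with target $D_0$, and let the ladder cut down its kernel. The total size is at most
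\[
B_1M\lambda_1(z_0^2)+2M\lambda_d(M/D)+BM/2.
\]
This is at most $BM\lambda_d(M/D)$ if $B=2B_1\lambda_1(z_0^2)+4$, which does not depend on $d$.
\end{proof}

\begin{prop}[Clean-up code]\label{prop:clean}
There is a constant $\eta>0$ with the following property. Let $2\leq d\leq\lceil\log_2\log_2n\rceil$ and $\pi\geq n^{-1/10}$. Consider a batch for each of whose symbols at least a fraction $\pi$ of each team is eligible. There is a code of depth $d$, using at most $\epsilon n$ helpers, such that:
\begin{enumerate}
\item[(a)] only check layers act directly on the batch, they read each symbol at most $2\lambda_d(n)+6$ times, and there are at most $\epsilon n$ other reads;
\item[(b)] for any given subspaces $W_v$, $v\in V$, of dimension at most $\eta\pi^2n$, with probability $1-O(n^{-1/2})$ the kernel at every $v$ meets $W_v$ only in zero.
\end{enumerate}
\end{prop}

\begin{proof}
Use the ladder with $M=n$, $D=n^{3/4}$ and $z_0=\lceil84B/(\epsilon\pi)\rceil$. The bound in~(\ref{eq:ladder}) is then at most $\epsilon n/2$, and $D_0\geq\eta\pi^2n$ for a suitable $\eta$. There are at most $n$ layers. Hence, except with negligible probability, every $W_v$ is cut down to dimension at most $D$.

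Add a check layer of weight six on the batch, with $\lceil6D/\pi\rceil$ members. By Lemma~\ref{lem:compress}, it is injective on all $n$ remaining subspaces, except with probability $O(nD^{-2})=O(n^{-1/2})$. Follow it by a relay layer with $k=\lceil6p^{-2}\log n\rceil$. By Lemma~\ref{lem:relay}, this delivers every check to every agent, except with probability at most $1/n$. The two layers use $o(n)$ helpers, and $o(n)$ reads besides those of the batch.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upknown}]
Take $\pi=p/2$ and $d=\min\{T-1,\lceil\log_2\log_2n\rceil\}$. By~(\ref{eq:ack}), $\lambda_d(n)\leq\max\{\lambda_{T-1}(n),3\}$. Choose a constant $k\geq1/c_1$ with $e^{-c_1k}\leq\eta\pi^2$. By Lemma~\ref{lem:bulk} and Proposition~\ref{prop:clean}, with probability $1-O(n^{-1/2})$ Algorithm Layered($k$) is correct and has load at most $2T_0k+2\lambda_d(n)+6+\epsilon$. A union bound over the $O(\log\log n)$ values of $d$ covers all $T$.
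\end{proof}

\begin{cor}
Let packets be bit strings and let $K$ be a sufficiently large constant. Whp, the least number of rounds of a correct scheme on $G$ with load at most $K$ is $\alpha(n)+O_K(1)$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:upknown} shows that $\alpha(n)+1$ rounds suffice. Conversely, we may assume $T\geq3$, and then Theorem~\ref{thm:lowknown} bounds $\lambda_{T-1}(n)$ by an integer $j=O_K(1)$. For $x\geq3$ we have $A_{d+1}(x)\geq A_d(2^{x-1})\geq A_d(x+1)$. Hence $A_{T-1+j}(3)\geq A_{T-1}(j+3)\geq n$, and $\alpha(n)\leq T-1+j$.
\end{proof}

\section{Coding on an unknown graph}\label{sec:unknown}

The proof of Theorem~\ref{thm:lowunknown} shows that a distributed algorithm must overlook some packets in round 2. To match the bound, we overlook nearly as few as possible, identify them in round 3, and spend further reads only on them and on a short list of checks. All headers name their sender, and in round 2 every agent also announces its in-neighbourhood.

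The following procedure has a parameter $s\leq\log^2n$ which tends to infinity. Put $L=\lceil(\gamma/p)\log(s\log^6s)\rceil$. Then $L=O(\log\log n)$ and $L^5(1-p)^L\leq1/s$. The procedure uses a team $\mathcal C$ of $\lceil n/s\rceil$ helpers, and teams $\mathcal C'$ and $\mathcal C''$ of $\lfloor\epsilon n\rfloor$ helpers each.

\medskip\noindent{\bf Procedure Sieve($s$)}
\begin{enumerate}
\item The shared randomness gives each agent $u$ an infinite sequence of independent uniform members of $\mathcal C$. The first $L$ entries form the \emph{list} of $u$.
\item In round 2, each member of $\mathcal C$ reads the packet of every agent that it hears and on whose list it appears. It broadcasts a linear combination of them.
\item The packet of $u$ is \emph{stranded} if fewer than six entries of its list hear $u$. An agent is eligible for a stranded packet if it hears $u$ and everyone on the list. Such an agent can tell from the round 2 headers that the packet is stranded.
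\item In round 3, $\mathcal C'$ acts as a relay layer for the outputs of $\mathcal C$. Each member of $\mathcal C''$ rebroadcasts a uniformly chosen stranded packet for which it is eligible, if there is one.
\end{enumerate}
The \emph{output batch} $Y$ consists of the outputs of $\mathcal C$ and the stranded packets.

Check layers also need attention, because no member of a team knows exactly which other members are eligible. From round 3 onwards we run a check layer of weight $2r$ by the following \emph{election rule}. The shared randomness gives each potential symbol an infinite sequence of independent uniform members of the team. An eligible member $w$ reads the symbol unless, before its first appearance in the sequence, there are $2r$ eligible entries that $w$ hears. The round 2 headers allow $w$ to test this.

\medskip\noindent{\bf Algorithm Distributed}

\noindent Put $\Lambda=\lambda_{T-2}(n)$, $s_1=\log^2\Lambda$ and $s_2=\Lambda\log\Lambda$. The following parts run concurrently, with disjoint teams and independent randomness.
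\begin{enumerate}
\item Run steps 1 and 2 of Layered($k$), with $k=\lceil c_1^{-1}\log(12s_1/p)\rceil$.
\item Run Sieve($s_1$) and Sieve($s_2$).
\item If $T\geq4$, apply the clean-up code of depth $T-2$ to the output batch of Sieve($s_2$), in rounds $3,\ldots,T$. Take $\pi=p^{L+1}/2$, where $L$ is the list length of that sieve, and run all check layers by the election rule.
\end{enumerate}
In every part, each symbol read is multiplied by an independent uniform coefficient from $\gf_q$ before it is added or relayed. As in RLNC, each header expresses its broadcast in terms of the original packets.

\begin{theorem}\label{thm:upunknown}
Fix $T\geq3$ with $pT>1$, and let $\Lambda=\lambda_{T-2}(n)$. Let packets be vectors over $\gf_q$, where $q\geq n^3$ is a power of two. Algorithm Distributed uses at most $T$ rounds, fails with probability $O(n^{-1/2})$, and has expected load at most $\gamma\log\Lambda+O(\log\log\Lambda)$.
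\end{theorem}

We first analyse a particular choice of coefficients in $\{0,1\}$, which we call the \emph{reference coefficients}. The agents need not be able to compute them.

In a sieve, assign each packet that is not stranded to the first six entries of its list that hear it, and assign stranded packets to no member of $\mathcal C$. In an election, assign the symbol to the first $2r$ eligible entries of its sequence. All these entries do read the symbol. The reference coefficient of a read is its number of assignments modulo two. All reads outside $\mathcal C$ and the elections have reference coefficient one. With these coefficients, an election is exactly a check layer as defined in Section~\ref{sec:known}.

In the next two lemmas we condition on a graph satisfying Lemma~\ref{lem:graph}(b).

\begin{lemma}\label{lem:elect}
In an election of weight $2r$, the expected number of members that read a given symbol is at most $4r/p$.
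\end{lemma}

\begin{proof}
By Lemma~\ref{lem:graph}(b), every agent hears at least a fraction $p/2$ of the eligible members. The eligible entries of the sequence are independent and uniform among those members. So the $i$th of them is a new reader with probability at most $\prob(Bin(i-1,p/2)<2r)$. The sum over $i\geq1$ is the mean waiting time for $2r$ successes, which is $4r/p$.
\end{proof}

\begin{lemma}\label{lem:sieve}
There is a constant $c_2>0$ such that Sieve($s$), with reference coefficients, has the following properties.
\begin{enumerate}
\item[(a)] Given subspaces $W_v\subseteq\gf_2^n$ of dimension at most $pn/(12s)$, the linear map from the packets to $Y$ is injective on all of them, except with probability $O(s^2/n)$.
\item[(b)] Except with negligible probability, $|Y|=O(n/s)$, and every agent receives all but at most $ne^{-c_2s}+2n^{2/3}$ symbols of $Y$ from $\mathcal C'\cup\mathcal C''$.
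\item[(c)] If $s\geq3c_2^{-1}\log n$, every agent receives all of $Y$, except with probability $O(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a matrix $\Phi$ by assigning every packet, stranded or not, to the first six entries of its infinite sequence that hear it. If all symbols of $Y$ vanish on $x$, then $\Phi x=0$. Each packet is heard by at least $pn/(2s)$ members of $\mathcal C$. Thus (a) follows from Lemma~\ref{lem:compress}, with $D=pn/(12s)$, and a union bound.

If the packet of $u$ is stranded, then some $L-5$ entries of its list do not hear $u$. By Lemma~\ref{lem:graph}(b), this has probability at most
\[
\binom L5\bigl((1+n^{-1/10})(1-p)\bigr)^{L-5}=O(1/s).
\]
Similarly, the probability that it is stranded and that a given $w$ is eligible for it is at most
\[
\binom L5\bigl((1+n^{-1/10})p(1-p)\bigr)^{L-5}=O(p^L/s).
\]
Lists are independent, and $np^L/s=n^{1-o(1)}$. By Chernoff's inequality, except with negligible probability there are $O(n/s)$ stranded packets, and each agent is eligible for $O(np^L/s)$ of them. Condition on such lists.

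Fix a stranded packet and a receiver $v$. By Lemma~\ref{lem:graph}(b), at least $p^{L+2}|\mathcal C''|/2$ members of $\mathcal C''$ are eligible for the packet and are heard by $v$. Each chooses it with probability $\Omega(s/(np^L))$. The factors $p^L$ cancel, so the packet fails to reach $v$ with probability at most $e^{-c_2s}$. By Lemma~\ref{lem:relay}, the same holds for each output of $\mathcal C$, if $c_2$ is small enough. Now (b) follows from the bounded differences inequality, and (c) from a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upunknown}]
The teams use at most $(5\epsilon+o(1))n$ helpers, so there are enough. We first show that, with the reference coefficients, the broadcasts heard by each agent have rank $n$ over $\gf_2$. Each statement in this part of the argument holds for all $v$, except with probability $O(n^{-1/2})$.

By Lemma~\ref{lem:bulk}, part 1 leaves $v$ with a subspace of dimension at most $pn/(12s_1)$. The map to the output batch of the first sieve is injective on this subspace, by Lemma~\ref{lem:sieve}(a). The symbols that $v$ receives from this sieve therefore cut it down to a subspace $W_v$ with
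\[
\dim W_v\leq ne^{-c_2s_1}+2n^{2/3}\leq pn/(12s_2).
\]
The map to the output batch $Y$ of the second sieve is in turn injective on $W_v$. It remains to show that $v$ can recover $Y$.

If $T=3$, then $s_2/\log n\to\infty$, and Lemma~\ref{lem:sieve}(c) applies. Suppose that $T\geq4$. The values of $Y$ that vanish on the symbols received by $v$ form a subspace of dimension at most $ne^{-c_2s_2}+2n^{2/3}$. This is at most $\eta\pi^2n$, since $\pi=s_2^{-O(1)}$. By Lemma~\ref{lem:graph}(b), at least a fraction $\pi$ of each team is eligible for each symbol of $Y$. Proposition~\ref{prop:clean} now shows that $v$ can recover $Y$.

Next fix the graph and the reads, and regard the coefficients as variables. The matrix expressing the broadcasts heard by $v$ in terms of the packets has polynomial entries of degree at most $T$. Some $n\times n$ minor is nonzero at the reference coefficients, and is thus a nonzero polynomial of degree at most $nT$. By the Schwartz--Zippel lemma, it vanishes at uniform coefficients with probability at most $nT/q$. So all agents can decode, except with a further probability of at most $T/n$.

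Finally, we count reads. Lists are independent of $G$, so round 2 of a sieve has expected load at most $pL$. This is $\gamma\log\Lambda+O(\log\log\Lambda)$ for the second sieve, and $O(\log\log\Lambda)$ for the first. Part 1 contributes $O(k)=O(\log\log\Lambda)$, and round 3 of the sieves contributes $O(1)$. By Proposition~\ref{prop:clean}(a) and Lemmas~\ref{lem:elect} and~\ref{lem:sieve}(b), part 3 contributes $O(1+\Lambda/s_2)=O(1)$. The load never exceeds $Tn$, so the negligible events excluded in this count contribute $o(1)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined how many packets the average agent must read to complete allcast on a fixed dense random graph, for feasible deadlines of at least three rounds. On a known graph, each extra round moves the load one level down the inverse Ackermann hierarchy, and the bounds agree up to an additive constant. On an unknown graph the first round of coding must be carried out blindly. For fixed $T$, and under the conditions of Theorems~\ref{thm:lowunknown} and~\ref{thm:upunknown}, this raises the load from $2\lambda_{T-1}(n)+O(1)$ to $(\gamma+o(1))\log\lambda_{T-2}(n)$.

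The results are asymptotic and the constants are large, so we make no claim about networks of practical size. The load is an average, and a few helpers in our constructions read polynomially many packets. We have not determined the constant for $T=2$, which is feasible only when $p>1/2$. It also remains open whether Theorem~\ref{thm:upunknown} holds over $\gf_2$, and what the least load is when the graph changes between rounds.

\begin{thebibliography}{99}
\bibitem{ggp} M.~A. Graham, A.~J. Ganesh and R.~J. Piechocki, ``Low latency allcast over broadcast erasure channels,'' arXiv:2107.10695, 2021.
\bibitem{swamy} V.~N. Swamy, S.~Bhashyam, R.~Sundaresan and P.~Viswanath, ``An asymptotically optimal push-pull method for multicasting over a random network,'' arXiv:1210.3187, 2012.
\bibitem{luby} M.~Luby, ``LT codes,'' in \emph{Proc. FOCS}, 2002.
\bibitem{tornado} M.~Luby, M.~Mitzenmacher, A.~Shokrollahi and D.~Spielman, ``Efficient erasure correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, 2001.
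\bibitem{raptor} A.~Shokrollahi, ``Raptor codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{gal} A.~G\'al, K.~A. Hansen, M.~Kouck\'y, P.~Pudl\'ak and E.~Viola, ``Tight bounds on computing error-correcting codes by bounded-depth circuits with arbitrary gates,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.
\bibitem{dl} A.~Drucker and Y.~Li, ``On the minimum depth of circuits with linear number of wires encoding good codes,'' arXiv:2402.00378, 2024.
\bibitem{li} Y.~Li, ``Capacity-achieving codes with inverse-Ackermann-depth encoders,'' arXiv:2512.11443, 2025.
\bibitem{ddpw} D.~Dolev, C.~Dwork, N.~Pippenger and A.~Wigderson, ``Superconcentrators, generalizers and generalized connectors with limited depth,'' in \emph{Proc. STOC}, 1983.
\bibitem{pudlak} P.~Pudl\'ak, ``Communication in bounded depth circuits,'' \emph{Combinatorica}, vol.~14, no.~2, 1994.
\bibitem{rs} R.~Raz and A.~Shpilka, ``Lower bounds for matrix product in bounded depth circuits with arbitrary gates,'' \emph{SIAM J. Comput.}, vol.~32, no.~2, 2003.
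\bibitem{bkw} J.~Bl\"omer, R.~Karp and E.~Welzl, ``The rank of sparse random matrices over finite fields,'' \emph{Random Structures \& Algorithms}, vol.~10, no.~4, 1997.
\bibitem{ckl} H.~Y. Cheung, T.~C. Kwok and L.~C. Lau, ``Fast matrix rank algorithms and applications,'' \emph{J. ACM}, vol.~60, no.~5, 2013.
\bibitem{ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.
\bibitem{storm} S.-Y. Ni, Y.-C. Tseng, Y.-S. Chen and J.-P. Sheu, ``The broadcast storm problem in a mobile ad hoc network,'' in \emph{Proc. MobiCom}, 1999.
\bibitem{ghm} O.~Grossman, B.~Haeupler and S.~Mohanty, ``Algorithms for noisy broadcast under erasures,'' arXiv:1808.00838, 2018.
\end{thebibliography}
\end{document}
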